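# LENGTH OF THE SOLUTION PATH FOR PERTURBATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When $\epsilon$ times a separable convex function is added to the cost of a linear program, the solution, assumed unique, traces a path as $\epsilon$ varies. We show that each arc of this path is at most a constant times longer than its chord, with a constant depending on the constraint matrix alone. For a totally unimodular matrix with $n$ columns, the constant is $2^{O(n\log n)}$. Our main result is that network flow problems already attain $2^{\Omega(n)}$. As a consequence, the regularized transport of one unit of mass between $N$ sources and $N$ sinks can have a path of length $2^{\Omega(N)}$, for a suitable smooth strictly convex regularizer. If the regularizer is a prescribed strictly convex kernel (such as the quadratic, the logarithm or the entropy) plus a suitable linear term, the length can still be $2^{\Omega(\sqrt N)}$. Without the linear term, every kernel with concave derivative gives transportation paths of polynomial length.

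## 1 Introduction

Let (P) be the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0,$$

with $A\in\Re^{m\times n}$. For $\epsilon>0$, let $(P^\epsilon)$ be the perturbed problem

$$\text{minimize } c^Tx+\epsilon f(x)\quad\text{subject to } Ax=b^\epsilon,\ x\ge 0,$$

where $f(x)=\sum_jf_j(x_j)$ and each $f_j:\Re\mapsto\Re\cup\{\infty\}$ is convex. Inequality constraints are covered by slack variables with $f_j=0$. Except in Proposition 1, we take $b^\epsilon=b$.

In practice the $f_j$ are often equal to one *kernel*. By this we mean a strictly convex $\phi:(0,\infty)\mapsto\Re$, extended by $\phi(0):=\lim_{\xi\downarrow0}\phi(\xi)$. The usual kernels are $\xi^2/2$ [Man84], $-\ln\xi$ [AdM91] and $\xi\ln\xi$ [CoS94]. Adding a linear term to $f$ amounts to changing the reference point of the regularization, as is done in proximal and mirror descent methods.

Tseng [Tse99] treated general separable $f$. He identified the limit of the solution $x^\epsilon$ of $(P^\epsilon)$ as $\epsilon\to0$ and, for smooth strictly convex $f_j$, bounded the distance to this limit. Explicit bounds for the entropy and quadratic kernels were later given in [Wee18, GoN24]. These results describe the end of the path. A method that decreases $\epsilon$ gradually must travel along all of it, so we ask for its *length*, the supremum of

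$$\sum_{l=1}^L\|x^{\epsilon_l}-x^{\epsilon_{l-1}}\|\qquad\text{over }\epsilon_0>\cdots>\epsilon_L>0,$$

where $\|\cdot\|$ is the 1-norm. In a transportation problem, the length is twice the total mass that is reassigned along the way.

Without separability, the path can fail to converge even on a square [BoP22]. For general matrices, exponentially complicated paths are classical [Mur80, MeS89], and parametric minimum cuts [Car83a] give length $2^{\Omega(\sqrt n)}$ with a totally unimodular matrix. Less is known for flow and transportation problems. Zadeh's networks [Zad73] give exponentially many breakpoints, but their paths are short relative to the feasible set (see Section 2). The best lower bound on the relative length that we know of is $n^{\Omega(\log n)}$, from parametric shortest paths [Car83b, MuS01].

We prove a bound on the ratio of arc to chord that is independent of $b$, $c$ and $f$ (Proposition 1). We then construct networks for which this bound is sharp up to a logarithmic factor in the exponent (Proposition 2). This construction is our main contribution. It yields exponentially long paths for regularized transportation problems (Proposition 3), which we complement with a polynomial bound for the usual kernels without a linear term (Proposition 4).

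We write $[\,\cdot\,]$ for the number that is 1 if the enclosed statement holds and 0 otherwise. An *elementary vector* of a subspace is a nonzero member with minimal support. Up to scaling, there are finitely many. Every member $d$ of a subspace of $\Re^k$ is a sum of at most $k$ elementary vectors $g$ that *conform* to $d$, meaning that $g_jd_j>0$ whenever $g_j\neq0$ [Roc69]. In the null space of a totally unimodular matrix, the elementary vectors are multiples of $\{0,\pm1\}$-vectors.

## 2 An Upper Bound on the Length of the Solution Path

The following bound requires no smoothness or curvature of $f$.

**Proposition 1** *There is a constant $\lambda$, depending on $A$ only, with the following property. If $\epsilon_0>\cdots>\epsilon_L>0$ and each $(P^{\epsilon_l})$ has finite optimal value and a unique solution $x^l$, then*

$$\sum_{l=1}^L\|x^l-x^{l-1}\|\le\lambda\Big(\|x^L-x^0\|+\sum_{l=1}^L\|b^{\epsilon_l}-b^{\epsilon_{l-1}}\|\Big).$$

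*If $A$ is totally unimodular, one can take $\lambda=2n^{n/2+2}$.*

**Proof.** Put $\Delta^l:=b^{\epsilon_l}-b^{\epsilon_{l-1}}$. Decompose $(x^l-x^{l-1},\Delta^l)$ into conforming elementary vectors of $\{(g,w):Ag=w\}$. The terms with $w\ne0$ satisfy $\|g\|\le\kappa\|w\|$, where $\kappa$ depends on $A$ only. Hence

$$x^l-x^{l-1}=d^l+e^l,\qquad\|e^l\|\le\kappa\|\Delta^l\|,$$

where $d^l$ is the sum of the terms $g$ with $Ag=0$.

Let $g$ be one of the latter terms. The points $x^{l-1}+g$ and $x^l-g$ lie componentwise between $x^{l-1}$ and $x^l$. They are therefore feasible for the respective problems, and convexity of each $f_j$ gives

$$f(x^{l-1}+g)+f(x^l-g)\le f(x^{l-1})+f(x^l).$$

By uniqueness of the two solutions,

$$c^Tg/\epsilon_{l-1}+f(x^{l-1}+g)>f(x^{l-1}),\qquad -c^Tg/\epsilon_l+f(x^l-g)>f(x^l).$$

These three inequalities imply

$$c^Tg<0.\tag{1}$$

Let $\mathcal G$ be the set of elementary vectors of the null space of $A$ that satisfy (1). Some $v$, for instance a large multiple of $-c$, satisfies $v^Tg\ge\|g\|$ for all $g\in\mathcal G$. Only finitely many sets $\mathcal G$ occur as $c$ varies. So we can choose $v$ with $\|v\|_\infty\le\nu$, where $\nu$ depends on $A$ only. Then

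$$\sum_l\|d^l\|\le v^T\sum_ld^l\le\nu\Big(\|x^L-x^0\|+\sum_l\|e^l\|\Big),$$

and the claim holds with $\lambda=\max\{\nu,(\nu+1)\kappa\}$.

If $A$ is totally unimodular, we can take $\kappa=n$. Consider the solvable system $v^Tg\ge1$, $g\in\mathcal G\cap\{0,\pm1\}^n$. A basic solution has entries at most $n^{n/2}$ in absolute value, by Cramer's rule and Hadamard's inequality. Multiplying it by $n$ shows that $\nu=n^{n/2+1}$ suffices. ∎

The proof combines known devices. The exchange argument is that of proximity theory [HoS90], and the replacement of $c$ by $v$ follows [FrT87]. Tseng and Luo [TsL92] bounded affine scaling steps by their cost decrease, with a constant depending on $c$.

For $b^\epsilon=b$, Proposition 1 shows that a bounded path has finite length, and that the part remaining after $x^\epsilon$ has length at most $\lambda\|x^\epsilon-x^*\|$, where $x^*$ is the limit. Thus error bounds such as that of [Tse99] also bound the remaining length.

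If $A$ is totally unimodular and $c$ is integral, then $v=-nc$ works in the proof, so the ratio of arc to chord is at most $n\|c\|_\infty$. In particular, it is at most $n$ when the parameter acts on a single arc, as it does in the parametric form of Zadeh's networks.

## 3 Networks with an Exponentially Long Solution Path

In this section $A$ is the node-arc incidence matrix of a directed graph, and a *flow* is any solution of $Ax=b$, without sign restriction. We use the parameter $t=1/\epsilon$. We first record that finitely many lexicographic problems can be approximated with common weights.

**Lemma 1** *Let $T$ be finite. For $t\in T$, let $F_1(\cdot,t),\dots,F_q(\cdot,t)$ be continuous on a nonempty compact set $Y_t$. Suppose that minimizing $F_1$, then minimizing $F_2$ over the resulting minimizers, and so on, leaves a single point $y(t)$. Then, for each $\delta>0$, there are weights $\eta_i>0$, independent of $t$, such that every minimizer of $\sum_i\eta_iF_i(\cdot,t)$ over $Y_t$ is at distance less than $\delta$ from $y(t)$.*

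**Proof.** The case $q=1$ is clear. For $q>1$, apply induction to $F_2,\dots,F_q$ on $Y_t':=\arg\min_{Y_t}F_1(\cdot,t)$, and let $G$ be the resulting weighted sum. As $\eta\downarrow0$, every cluster point of minimizers of $F_1+\eta G$ over $Y_t$ minimizes $G$ over $Y'_t$. Since $T$ is finite, one small $\eta$ serves all $t$. ∎

**Proposition 2** *For every integer $h\ge1$, there exist a directed graph without loops or isolated nodes, vectors $b$ and $c$, convex functions $\Phi_e:\Re\mapsto\Re$, and scalars $0<t_0<\cdots<t_L$ with the following property. Any solutions $x^l$ of the problems*

$$\text{minimize } t_lc^Tx+\sum_e\Phi_e(x_e)\quad\text{subject to }Ax=b,\ \|x\|_\infty\le2\tag{2}$$

*satisfy*

$$\|x^l\|_\infty<2\ \ \forall l,\qquad\sum_{l=1}^L\|x^l-x^{l-1}\|\ge2^{h+1}.$$

*Either one of the following can be arranged.*

*(a) There are $O(h)$ nodes and arcs, and each $\Phi_e$ is strongly convex.*

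*(b) There are $O(h^2)$ nodes and arcs, and each $\Phi_e$ is piecewise linear with at most three pieces.*

The network has $h$ layers, and layer $i$ reads the $i$th digit of $t$. The earlier digits are stored in certain flows, whose marginal costs subtract those digits from $t$. Each layer changes its flow $K^2$ times as often as the preceding one, while its amplitude is smaller by a factor of only $O(K)$. The part of a layer that selects the digit is a two-stage parametric shortest path problem, in the spirit of [Car83b, MuS01].

**Proof.** We first prove (a). Set

$$K:=17,\qquad Q:=4K+1,\qquad M:=2K^2,\qquad\delta_i:=(2Q)^{1-i}.$$

*Digits.* Split $\{1,\dots,2K\}$ into two *sides*, $R_1:=\{1,\dots,K\}$ and $R_2:=\{K+1,\dots,2K\}$. Put

$$a_r:=K(K-r),\ \ \omega_r:=K\quad(r\in R_1),\qquad a_r:=2K-r,\ \ \omega_r:=1\quad(r\in R_2).$$

A *digit* is a set $\sigma=\{\alpha,\beta\}$ with $\alpha\in R_1$ and $\beta\in R_2$. Its value is $\tau(\sigma):=a_\alpha+a_\beta$. Each of $0,\dots,K^2-1$ is the value of exactly one digit. For $0\le k\le2K$, define

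$$Z_k(\sigma):=[\alpha\le k<K]+[\beta\le k<2K]\in\{0,1\}.$$

Then $Z_0=Z_{2K}=0$ and

$$\sum_{k=1}^{2K}\omega_kZ_k(\sigma)=\tau(\sigma),\qquad Z_k(\sigma)-Z_{k-1}(\sigma)=[k\in\sigma]-[k\in\{K,2K\}].\tag{3}$$

With a string of digits $\sigma_1,\dots,\sigma_h$ we associate the parameter

$$t:=\sum_{j=1}^hM^{-j}\tau(\sigma_j),$$

and we write $t_{<i}$ for the sum over $j<i$. Since $(K^2-1)/(M-1)<1/2$,

$$\theta_i:=M^i(t-t_{<i})\quad\text{satisfies}\quad\tau(\sigma_i)\le\theta_i<\tau(\sigma_i)+1/2.\tag{4}$$

Thus $t$ is strictly increasing in the lexicographic order of the digit values. Let $T$ be the set of these $K^{2h}$ parameters.

*The graph.* Layer $i$ has two sources, one for each side, and nodes $p_r^i,q_r^i,v_r^i$ for $r=1,\dots,2K$. We call the nodes $v^i_r$ its *register*. All the symbols $v^{h+1}_r$ denote one additional node. The arcs of layer $i$ are as follows.

1. For each ordered pair $r,r'$ on opposite sides, a *cross arc* $e$ leads from $p^i_r$ to $q^i_{r'}$. Its digit is $\{r,r'\}$, and $\tau_e:=a_r+a_{r'}$.
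2. For each $r$ there are two directed paths of $2K$ arcs, with new interior nodes, called the *meters of index $r$*. One leads from the source of the side of $r$ to $p_r^i$. The other leads from $q_r^i$ to $v_r^{i+1}$.
3. For each $k$ and each of the $4K$ meters, a *tap* leads from $v_k^i$ to the tail of the $k$th arc of the meter.
4. For each $k$, a *pass arc* leads from $v_k^i$ to $v_k^{i+1}$.

Exactly $Q$ arcs leave $v_k^i$, and the layer has $18K^2+2K$ arcs. Each source of layer $i$ supplies $\delta_i$, and each of $v_K^{i+1}$ and $v_{2K}^{i+1}$ demands $\delta_i$ (for $i=h$ the two demands are added). This defines $b$.

*The intended flows.* Fix $t\in T$, with digits $\sigma_1,\dots,\sigma_h$, and put

$$n_k^i:=\sum_{j<i}2^{i-1-j}Z_k(\sigma_j).$$

Define $x(t)$ on layer $i$ by the following rules.

- Each arc leaving $v^i_k$ carries $2\delta_i(n_k^i-n^i_{k-1})$.
- The two cross arcs with digit $\sigma_i$ carry $\delta_i$, and the other cross arcs carry 0.
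- The $k$th arc of a meter of index $r$ carries $\delta_i[r\in\sigma_i]+2\delta_in_k^i$.

Conservation holds at the interior nodes of the meters. Since $n^i_0=n^i_{2K}=0$, a meter of index $r$, together with its taps, withdraws $\delta_i[r\in\sigma_i]$ from its first node and delivers the same amount to its last node. So conservation holds at the sources and at $p_r^i$ and $q_r^i$.

By (3), the inflow minus the demand at $v_k^{i+1}$ is

$$2\delta_i(n_k^i-n^i_{k-1})+\delta_i\big(Z_k(\sigma_i)-Z_{k-1}(\sigma_i)\big)=Q\cdot2\delta_{i+1}(n_k^{i+1}-n_{k-1}^{i+1}).$$

For $i<h$ this equals the outflow, and for $i=h$ its sum over $k$ is zero. The arcs leaving $v^1_k$ carry zero. Hence $x(t)$ is a flow. Since $0\le n_k^i\le2^{i-1}-1$, we also have $\|x(t)\|_\infty\le1$.

*The costs.* For an integer $z=\sum_{j<i}2^{i-1-j}z_j$ with $z_j\in\{0,1\}$, put $\gamma_i(z):=\sum_{j<i}M^{-j}z_j$. This is increasing in $z$ because $M>2$. So there is a convex $G_i:\Re\mapsto\Re$ that has slope $\gamma_i(z)$ between $2\delta_iz$ and $2\delta_i(z+1)$, for each $z=0,\dots,2^{i-1}-1$.

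Write $x_{\mu,k}$ for the flow on the $k$th arc of a meter $\mu$, and write $a_\mu:=a_r$ if $\mu$ has index $r$. Define

$$F_0:=\sum_{\text{all cross arcs }e}\max\{-x_e,0\},\qquad F_{2h+1}:=\sum_{\text{all arcs }e}x_e^2,$$

and, for $i=1,\dots,h$, with the sums restricted to layer $i$,

$$F_{2i-1}:=\sum_{\text{taps and pass arcs }e}x_e^2,$$

$$F_{2i}:=\frac{M^{-i}}2\sum_{\text{cross arcs }e}\tau_e^2x_e+\sum_{\text{meters }\mu}a_\mu\Big(\sum_{k=1}^{2K}\omega_kG_i(x_{\mu,k})-t\,x_{\mu,2K}\Big).$$

We claim that successive minimization of $F_0,F_1,\dots$ over the flows with $\|x\|_\infty\le2$ leaves only $x(t)$. Minimizing $F_0$ leaves the flows that are nonnegative on the cross arcs. We show by induction on $i$ that those surviving $F_{2i}$ are exactly those that also agree with $x(t)$ on layers $1,\dots,i$.

Suppose the earlier layers agree with $x(t)$. Then the total outflow of each $v_k^i$ is fixed. So $F_{2i-1}$ is minimized exactly when this outflow is split equally among the $Q$ arcs, as it is in $x(t)$.

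With the taps so fixed, conservation gives

$$x_{\mu,k}=y_\mu+2\delta_in_k^i,\qquad y_\mu:=x_{\mu,2K}.$$

It also shows that $y_\mu$ is the total flow on the cross arcs at the $p$-node or $q$-node of $\mu$, and that the cross arcs leaving each side carry a total of $\delta_i$. Hence $0\le y_\mu\le\delta_i$, and each $G_i(x_{\mu,k})$ is affine in $y_\mu$. By (3),

$$\sum_k\omega_kG_i(x_{\mu,k})=\text{const}+y_\mu\sum_k\omega_k\gamma_i(n_k^i)=\text{const}+y_\mu\,t_{<i}.\tag{5}$$

Moreover, $\sum_\mu a_\mu y_\mu=\sum_e\tau_ex_e$ and $\sum_ex_e=2\delta_i$, where $e$ ranges over the cross arcs of layer $i$. Therefore, on the surviving flows,

$$F_{2i}=\text{const}+\frac{M^{-i}}2\sum_e(\tau_e-\theta_i)^2x_e.$$

By (4), this is minimized exactly when each side sends all of its $\delta_i$ along its cross arc with digit $\sigma_i$. The flow $x(t)$ does so, and this choice determines the rest of layer $i$. The claim follows.

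*The length.* Apply Lemma 1 with $\delta=\delta_h$. The weighted sum has the form $tc^Tx+\sum_e\Phi_e(x_e)$, where $c$ and the strongly convex functions $\Phi_e$ do not depend on $t$. Let $t_0<\cdots<t_L$ be the positive members of $T$, so $L=K^{2h}-2$. Then $\|x^l-x(t_l)\|<\delta_h\le1$, which gives $\|x^l\|_\infty<2$.

Consecutive members of $T$ have different last digits. Thus $x(t_l)$ and $x(t_{l-1})$ differ by $\delta_h$ on each of four cross arcs, and $\|x^l-x^{l-1}\|\ge2\delta_h$. Hence

$$\sum_l\|x^l-x^{l-1}\|\ge2\delta_h(K^{2h}-2)\ge\delta_hK^{2h}=138\,(289/138)^h\ge2^{h+1}.$$

This proves (a).

For (b), we store each digit in a register of its own. Set $\delta_i:=Q^{1-i}$ and change the graph as follows.

- Layer $i$ has registers $j=1,\dots,i-1$, each with $2K$ nodes.
- Each meter of layer $i$ consists of $i-1$ consecutive sections of $2K$ arcs, followed by one last arc. Section $j$ is tapped from register $j$ as before.
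- Pass arcs lead from register $j$ of layer $i$ to register $j$ of layer $i+1$.
- The meters leaving the nodes $q^i_r$ end in the new register $i$ of layer $i+1$, which also carries the two demands.

All register nodes of layer $h+1$ are again identified.

In $x(t)$, each arc leaving node $k$ of register $j$ in layer $i$ now carries $\delta_i(Z_k(\sigma_j)-Z_{k-1}(\sigma_j))$. In a meter of index $r$, the last arc carries $y=\delta_i[r\in\sigma_i]$, and arc $k$ of section $j$ carries $y+\delta_iZ_k(\sigma_j)$. The rule for the cross arcs is unchanged. Conservation follows as before from (3) and $\delta_i=Q\delta_{i+1}$, and again $\|x(t)\|_\infty\le1$.

Omit $F_{2h+1}$. In $F_{2i-1}$, replace $x_e^2$, for an arc leaving node $k$ of a register, by the distance from $x_e$ to an interval $J_k$. This interval has endpoints $-\delta_i,0$ if $k\in\{K,2K\}$, and endpoints $0,\delta_i$ otherwise. By (3), the intended value is an endpoint of $J_k$. If $Q$ numbers in $J_k$ have an endpoint as their average, they all equal it. So this stage still forces the equal split.

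In $F_{2i}$, apply the term containing $t$ to the last arc of each meter. On section $j$, replace $G_i(\xi)$ by $M^{-j}\max\{\xi-\delta_i,0\}$. For $0\le y\le\delta_i$, its value at $y+\delta_iZ_k(\sigma_j)$ is $M^{-j}Z_k(\sigma_j)y$. Summing over $j$ and $k$ with the weights $\omega_k$ gives (5) again.

The rest of the proof is unchanged, and $\delta_h$ is no smaller than before. Layer $i$ has $O(i)$ nodes and arcs, and each $\Phi_e$ has at most three pieces. ∎

After the translation $x_e\mapsto x_e+2$, part (a) is an instance of $(P^\epsilon)$, because the bounds in (2) are inactive. Its path has an arc of length $2^{\Omega(n)}$ whose chord is at most $4n$. Hence the worst ratio of arc to chord lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, both for networks and for all totally unimodular matrices.

## 4 Regularized Transportation Problems

By a *transportation problem of size $N$* we mean a problem (P) whose feasible set consists of the nonnegative matrices, with at most $N$ rows and $N$ columns, that have prescribed positive row and column sums (the marginals) of total mass one. This set has diameter at most 2.

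**Proposition 3** *There is a constant $\rho>0$ such that, for all sufficiently large $N$, each of the following holds for some transportation problem of size $N$.*

*(a) All marginals equal $1/N$, and the path has length at least $2^{\rho N}$ for some strictly convex $C^\infty$ functions $f_j$.*

*(b) The path has length at least $2^{\rho N}$ with all $f_j$ equal to one $C^\infty$ kernel, which depends on $N$.*

*(c) There is a vector $p$ such that, for every kernel $\phi$ and all sufficiently large $\Lambda$, the path for $f(x)=\sum_j\phi(x_j)+\Lambda p^Tx$ has length at least $2^{\rho\sqrt N}$.*

**Proof.** Take the graph of Proposition 2(a) with $h=\Omega(N)$ and at most $N$ nodes and $N$ arcs. Its flows $x^l$ are the unique minimizers over all flows, since the bounds in (2) are inactive.

Label rows of an $N\times N$ array by the nodes and columns by the arcs, leaving any others unlabelled. To a flow $x$ assign the array $\xi$ with

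$$\xi_{\mathrm{tail}(e),e}=x_e-x^0_e=-\xi_{\mathrm{head}(e),e}$$

and with zeros in the remaining, *unused*, cells. This maps the flows bijectively onto the arrays that have zero marginals and vanish in the unused cells. Transfer the costs of arc $e$ to the cell $(\mathrm{tail}(e),e)$, and give each unused cell the cost $\pi|\xi_{ij}|$.

Now minimize over the arrays with zero marginals and $\|\xi\|_\infty\le5$. As $\pi\to\infty$, the minimizers for $t_l$ converge to the image of $x^l$, whose entries are less than 4 in absolute value. Fix a large $\pi$. Then approximate the convex cell costs, uniformly for $|\xi_{ij}|\le5$, by $C^\infty$ functions $\Psi_{ij}$ on $\Re$ with $\Psi_{ij}''>0$. For a close enough approximation, the minimizers $\xi^l$ satisfy

$$\|\xi^l\|_\infty<5,\qquad\sum_l\|\xi^l-\xi^{l-1}\|\ge2^h.\tag{6}$$

The substitution $x_{ij}=N^{-2}(1+\xi_{ij}/5)$ turns them into positive solutions of a regularized problem with marginals $1/N$. Its path has length at least $2^h/(5N^2)$, which proves (a).

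For (b), put $k_{ij}:=i+Nj$ and $x_{ij}:=11k_{ij}+\xi_{ij}$. The ranges of the different $x_{ij}$, for $\|\xi\|_\infty\le5$, are disjoint intervals. Choose $\Gamma>2\max_{i,j}\max_{|\zeta|\le5}|\Psi'_{ij}(\zeta)|$. The rule

$$\phi'(11k_{ij}+\zeta):=\Gamma k_{ij}+\Psi'_{ij}(\zeta),\qquad|\zeta|\le5,$$

defines a strictly increasing function on the union of these intervals. It extends to the derivative of a $C^\infty$ kernel $\phi$. For $\|\xi\|_\infty\le5$,

$$\sum_{i,j}\phi(x_{ij})=\text{const}+\sum_{i,j}\Psi_{ij}(\xi_{ij})+\Gamma\sum_{i,j}(i+Nj)\xi_{ij},$$

and the last sum vanishes because $\xi$ has zero marginals. By (6), the points corresponding to the $\xi^l$ are local, hence global, minimizers. The total mass is $O(N^4)$, and scaling it to one proves (b).

For (c), use Proposition 2(b) with $h=\Omega(\sqrt N)$, so that there are at most $N$ nodes and $N/3$ arcs. Write $x_e=-2+\sum_kw_{ek}$ with $0\le w_{ek}\le u_{ek}$. Here the $u_{ek}>0$ are the lengths of the pieces of $\Phi_e$ between $-2$ and $2$. Give $w_{ek}$ the unit cost $t_lc_e$ plus the slope of piece $k$. By convexity of $\Phi_e$, every solution of this linear program yields a solution of (2).

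Create a row for each node and a column for each pair $(e,k)$. In that column, put $w_{ek}$ in row $\mathrm{tail}(e)$, put $u_{ek}-w_{ek}$ in row $\mathrm{head}(e)$, and leave the other cells unused. With the unused cells at zero, the constraints say exactly that the array is nonnegative and has prescribed marginals. These are positive because some flow has $\|x\|_\infty<2$. The total mass is $O(N)$.

Give the unused cells a large unit cost independent of $t_l$, and scale the mass to one. By compactness, we obtain vectors $c,p$ such that any minimizers $z^l$ of $(t_lc+p)^Tz$ over the transportation polytope satisfy

$$\sum_l\|z^l-z^{l-1}\|=\Omega(2^h/N).\tag{7}$$

With $f$ as in (c) and $\epsilon=1/(\Lambda t_l)$, the point $x^\epsilon$ minimizes $(t_lc+p)^Tx+\Lambda^{-1}\sum_j\phi(x_j)$. The last sum is bounded below on the feasible set and is finite at the positive feasible points, which are dense. So every cluster point of $x^\epsilon$ as $\Lambda\to\infty$ minimizes $(t_lc+p)^Tx$. Now (7) proves (c). ∎

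Part (c) applies to several standard curves. For the quadratic kernel, $x^\epsilon$ is the Euclidean projection of $-\Lambda p-c/\epsilon$. So the projection of a ray onto a transportation polytope can be $2^{\Omega(\sqrt N)}$ times longer than the diameter of the polytope.

For the logarithm and the entropy, the minimizer $\bar x$ of $f$ over the feasible set is positive. On this set, $f$ differs by a constant from the Bregman distance to $\bar x$. The path is then, respectively, the affine scaling trajectory from $\bar x$ [AdM91] and the path of regularization by entropy relative to $\bar x$.

For these three kernels the linear term is essential, as the next result shows. We use a lemma of Goemans (see [Rad92]): if $c\in\Re^n$ and $g^1,\dots,g^q\in\{0,\pm1\}^n$ satisfy $0<c^Tg^{i+1}\le\frac12c^Tg^i$ for all $i<q$, then $q=O(n\log n)$.

**Proposition 4** *Assume all $f_j$ equal one differentiable kernel $\phi$ whose derivative is concave. Then the path of every transportation problem of size $N$ has length $O(N^6\log N)$, with an absolute implied constant.*

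**Proof.** Put $\psi(\xi):=\phi'(1)-\phi'(\xi)$ for $0\le\xi\le1$, with $\phi'(0)$ taken as a limit. Let $u$ be the inverse of $\psi$, extended by zero to all of $[0,\infty)$. Then $u$ is convex and nonincreasing, and $0\le u\le1$.

Let $x,x'$ be the solutions for $\epsilon=1/t$ and $\epsilon=1/t'$, where $t<t'$. Write $x'-x$ as a sum of at most $N^2$ conforming terms $Wg$, with $W>0$ and $g$ an elementary $\{0,\pm1\}$-vector. Each $g$ has equally many entries $1$ and $-1$, and at most $N$ of each. By (1), $a:=-c^Tg>0$.

Optimality of $x$ in the direction $g$, and of $x'$ in the direction $-g$, gives

$$ta\le\sum_jg_j\phi'(x_j),\qquad\sum_jg_j\phi'(x_j')\le t'a,$$

where the sums are over the support of $g$ and all their terms are finite. Since $\sum_jg_j=0$ and $\psi\ge0$, the first inequality yields a $j$ with $g_j=-1$ and $\psi(x_j)\ge ta/N$. Subtracting the first inequality from the second leaves a sum of nonnegative terms, so

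$$\psi(x_j')\le\psi(x_j)+(t'-t)a.$$

Let $\alpha$ be the integer power of 2 with $\alpha\le a<2\alpha$. Since $u$ is convex and nonincreasing,

$$W\le x_j-x_j'\le u(t\alpha/N)-u\big(t\alpha/N+2(t'-t)\alpha\big)\le2N\big(u(t\alpha/N)-u(t'\alpha/N)\big).$$

Let $D$ be the set of powers $\alpha$ that arise from all elementary $\{0,\pm1\}$-vectors with $c^Tg<0$. Since $\|g\|\le2N$, we obtain

$$\|x'-x\|\le4N^4\sum_{\alpha\in D}\big(u(t\alpha/N)-u(t'\alpha/N)\big).$$

The right-hand side telescopes along the path, so the length is at most $4N^4|D|$. Applying the lemma of Goemans to every second member of $D$ gives $|D|=O(N^2\log N)$. ∎

By Proposition 3(b), it is not enough in Proposition 4 that the $f_j$ be identical and smooth.

We have not closed two gaps. For networks with $n$ arcs, the exponents in Propositions 1 and 2(a) differ by a factor $\log n$. For transportation problems of size $N$, where $n$ can be $N^2$, the upper bound is only $2^{O(N^2\log N)}$. Also, the linear example (7) uses marginals of exponentially different sizes. It therefore does not decide how long the path can be when $f$ is linear and the marginals are uniform. Up to polynomial factors, that is the question of Hrubeš and Yehudayoff [HrY21] on shadows of the Birkhoff polytope.

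## References

[AdM91] Adler, I. and Monteiro, R. D. C., Limiting Behavior of the Affine Scaling Continuous Trajectories for Linear Programming Problems, *Mathematical Programming*, Vol. 50, pp. 29–51, 1991.

[BoP22] Bolte, J. and Pauwels, E., Curiosities and Counterexamples in Smooth Convex Optimization, *Mathematical Programming*, Vol. 195, pp. 553–603, 2022.

[Car83a] Carstensen, P. J., Complexity of Some Parametric Integer and Network Programming Problems, *Mathematical Programming*, Vol. 26, pp. 64–75, 1983.

[Car83b] Carstensen, P. J., *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. Thesis, University of Michigan, 1983.

[CoS94] Cominetti, R. and San Martín, J., Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming, *Mathematical Programming*, Vol. 67, pp. 169–187, 1994.

[FrT87] Frank, A. and Tardos, É., An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization, *Combinatorica*, Vol. 7, pp. 49–65, 1987.

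[GoN24] González-Sanz, A. and Nutz, M., Quantitative Convergence of Quadratically Regularized Linear Programs, arXiv:2408.04088, 2024.

[HoS90] Hochbaum, D. S. and Shanthikumar, J. G., Convex Separable Optimization Is Not Much Harder than Linear Optimization, *Journal of the ACM*, Vol. 37, pp. 843–862, 1990.

[HrY21] Hrubeš, P. and Yehudayoff, A., Shadows of Newton Polytopes, in *Proceedings of the 36th Computational Complexity Conference*, 2021.

[Man84] Mangasarian, O. L., Normal Solutions of Linear Programs, *Mathematical Programming Study*, Vol. 22, pp. 206–216, 1984.

[MeS89] Megiddo, N. and Shub, M., Boundary Behavior of Interior Point Algorithms in Linear Programming, *Mathematics of Operations Research*, Vol. 14, pp. 97–146, 1989.

[MuS01] Mulmuley, K. and Shah, P., A Lower Bound for the Shortest Path Problem, *Journal of Computer and System Sciences*, Vol. 63, pp. 253–267, 2001.

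[Mur80] Murty, K. G., Computational Complexity of Parametric Linear Programming, *Mathematical Programming*, Vol. 19, pp. 213–219, 1980.

[Rad92] Radzik, T., Newton's Method for Fractional Combinatorial Optimization, in *Proceedings of the 33rd Symposium on Foundations of Computer Science*, pp. 659–669, 1992.

[Roc69] Rockafellar, R. T., The Elementary Vectors of a Subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, pp. 104–127, University of North Carolina Press, 1969.

[Tse99] Tseng, P., Convergence and Error Bound for Perturbation of Linear Programs, *Computational Optimization and Applications*, Vol. 13, pp. 221–230, 1999.

[TsL92] Tseng, P. and Luo, Z.-Q., On the Convergence of the Affine-Scaling Algorithm, *Mathematical Programming*, Vol. 56, pp. 301–319, 1992.

[Wee18] Weed, J., An Explicit Analysis of the Entropic Penalty in Linear Programming, in *Proceedings of the 31st Conference on Learning Theory*, pp. 1841–1855, 2018.

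[Zad73] Zadeh, N., A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms, *Mathematical Programming*, Vol. 5, pp. 255–266, 1973.
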